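\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title[Noisy tree models with singular transitions]{Identifiability of Noisy Tree Models with Singular Transition Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

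\begin{document}

\begin{abstract}
Suppose that each variable of a discrete graphical model on a tree is observed through its own unknown noise channel. Casanellas, Garrote-L\'opez and Zwiernik proved that the tree can be recovered up to exchanging leaves with their neighbours. Their theorem requires equal state spaces and invertible transition matrices. We allow an arbitrary tree distribution on finite state spaces and assume only that the channels are injective. We show that the trees which can be confused with the true one are exactly the maximum weight spanning trees for certain integer weights determined by the noisy distribution. A local rank inequality is necessary and sufficient for those with the fewest inner nodes to differ from the true tree only by leaf exchanges. For positive distributions with at most three states per variable it holds whenever adjacent variables are dependent. With four states this is false.
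\end{abstract}

\maketitle

\section{Introduction}

Graphical models on trees are among the most tractable models of multivariate dependence. From clean data the tree is found by the maximum weight spanning tree algorithm of Chow and Liu \cite{CL}. If the variables are corrupted by independent noise of unknown strength, the conditional independences that define the tree disappear, and different trees may produce the same data.

For Gaussian and Ising models, \cite{KHC,KSC} showed that the true tree $T^*$ can still be recovered up to the class $[T^*]$ of trees obtained by exchanging leaves with their neighbours. Casanellas, Garrote-L\'opez and Zwiernik \cite[Theorem 4.2]{CGZ} extended this to discrete variables with a common number of states. They assume that all transition matrices, including those of the noise, are invertible and are not permutations. Katiyar, Basu, Shah and Caramanis \cite{KBSC} reached the same conclusion independently. They also determined which exchanges remain possible under symmetric noise, and gave an algorithm with logarithmic sample complexity. Their results again need invertible matrices. Sharper sample bounds for Ising and Gaussian trees are in \cite{TYT}, and Gaussian models on general graphs are treated in \cite{Zahin}.

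Invertibility is essential to the method of \cite{CGZ,KBSC}, which uses the log-determinant distance of phylogenetics. Work on other latent structures typically assumes full rank \cite{Anand,Chang,Chen} or generic parameters \cite{AMR,AR}, and learning general singular hidden Markov models is as hard as learning noisy parities \cite{MR}. Yet a transition matrix fails to be invertible as soon as two adjacent variables have different numbers of states, or one depends only on a coarsening of the other.

In this paper we solve the identifiability problem for every tree distribution on finite state spaces. The numbers of states may be unequal and unknown, the transition matrices may have any rank and any zeros, and the observations may be continuous. We assume only that the noise channels are injective. Theorem~\ref{th:compatible} describes exactly the trees that can be confused with $T^*$. From it we deduce Theorem~\ref{th:main}, which says that $[T^*]$ can be recovered under the condition
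\begin{itemize}
\item[(R)] $\rank P^{\{v,w\},N(v)}>\rank P^{v,N(v)}$ for every path $v-t-w$ in $T^*$ such that $v$ is not a leaf.
\end{itemize}
Here $P^{A,B}$ is the joint probability table of the uncorrupted variables in $A$ against those in $B$, and $N(v)$ is the set of neighbours of $v$. If (R) fails, then for suitable noise the data are explained equally well by a tree outside $[T^*]$ with no more inner nodes.

The hypotheses of \cite[Theorem 4.2]{CGZ} imply (R), but much less is needed (Corollary~\ref{cor:sufficient}). For positive distributions on $r$ states it is enough that each transition matrix has more than $r/2$ distinct rows, even if its rank is two. Singular matrices can also remove the leaf exchanges altogether (Theorem~\ref{th:exact}).

Our approach replaces distances by the linear span of the conditional distributions given one variable. Looking for product tensors in the span of the slices of a tensor is a classical idea, which underlies, for example, the argument of \cite{Chang}. Here the product tensors need not be unique or linearly independent. We show that each node nevertheless has a unique finest partition of the other nodes along which this span is generated by products. We then show that a single enlargement of the hidden variables realizes all these partitions at once.

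Section~\ref{sec:problem} states the problem and Section~\ref{sec:link} constructs the partitions. The identifiability theorems are proved in Section~\ref{sec:identify}. Section~\ref{sec:learn} gives the spanning tree rule, determines how large the marginals used must be, and proves a logarithmic sample bound. We use the following notation throughout:
\begin{enumerate}
\item[$T^*$] the true tree, with $S$ denoting a competing tree,
\item[$X^e$] the corrupted version of the hidden vector $X$,
\item[$\cL_v$] the span of the conditional distributions given $X_v$,
\item[$\pi_v$] the partition attached to the node $v$.
\end{enumerate}

\section{Problem formulation}\label{sec:problem}

\subsection{Tree distributions}

Let $V=\{1,\ldots,d\}$ with $d\ge3$. Let $X=(X_v)_{v\in V}$ have distribution $p$, where $X_v$ takes values in a finite set $\cX_v$ of size $r_v$. States of probability zero are always discarded, but $p$ itself may have zeros. We write $M^{uv}$ for the stochastic matrix of $X_v$ given $X_u$.

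A node of a tree is \emph{inner} if it is not a leaf. The \emph{branches} of a tree $T$ at $v$ are the vertex sets of the components of $T-v$. The vector $X$ is \emph{Markov} to $T$ if, for every $v$, the variables in different branches at $v$ are mutually independent given $X_v$. Equivalently, for any choice of a root $\rho$, with edges directed away from it,
\begin{equation}\label{eq:factor}
p(x)\;=\;p_\rho(x_\rho)\prod_{t\to w}M^{tw}(x_t,x_w).
\end{equation}
To obtain (\ref{eq:factor}), list the nodes by their distance from $\rho$ and apply the chain rule. From now on $X$ is Markov to $T^*$.

\subsection{Noisy tree distributions}

A \emph{channel} at $v$ is a family of probability measures $K^v(x,\cdot)$, $x\in\cX_v$, on a measurable space $\cY_v$. Given $X$, the observations $X_v^e$ are independent with distributions $K^v(X_v,\cdot)$. All channels in this paper are assumed to be injective:
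\begin{itemize}
\item[(I)] For every $v$, the measures $K^v(x,\cdot)$, $x\in\cX_v$, are linearly independent.
\end{itemize}
For square matrices this is the invertibility of the noise assumed in \cite{CGZ}. Some restriction of this kind is unavoidable. Otherwise any distribution on finite spaces is explained by any tree, by taking every hidden variable equal to the whole observed vector.

\begin{defn}
A tree $S$ on $V$ is \emph{compatible} with $X$ if there are a finite-valued vector $X'$ that is Markov to $S$, and channels for $X$ and for $X'$, such that the two corrupted vectors have the same distribution.
\end{defn}

To construct such vectors it is convenient to allow negative entries at first. We call $X'$ a \emph{lift} of $X$ if its distribution is
$$
p'(x')\;=\;\sum_x p(x)\prod_{v\in V}\Lambda^v(x_v,x'_v),
$$
where each $\Lambda^v$ is a real matrix with linearly independent rows, each summing to one. A lift of a lift is a lift.

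\begin{lem}\label{lem:lift}
Let $X'$ be a lift of $X$ and let $\cY_v\supseteq\cX_v$ have $|\cX'_v|$ elements. Let $K^v$ report $X_v$ with probability $\varepsilon$, and a uniform element of $\cY_v$ otherwise. For all small $\varepsilon>0$ there are channels for $X'$, depending only on $\varepsilon$ and the $\Lambda^v$, that produce the same noisy distribution.
\end{lem}

\begin{proof}
Add unit vectors as rows of $\Lambda^v$ to obtain an invertible matrix $\Gamma$ with rows indexed by $\cY_v$. Let $U$ be the square matrix with all entries $1/|\cY_v|$, so that $\Gamma U=U$. The matrix $K'^v=\varepsilon\Gamma^{-1}+(1-\varepsilon)U$ has row sums one, and is positive for small $\varepsilon$. Since $\Gamma K'^v=\varepsilon I+(1-\varepsilon)U$, it is invertible and $\Lambda^vK'^v=K^v$.
\end{proof}

\section{Link to product distributions}\label{sec:link}

\subsection{A property preserved by noise}

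For $D\subseteq V\setminus v$, let $\cL_v^D$ be the span of the conditional distributions of $X_D$ given $X_v=x$, for $x\in\cX_v$. This space of signed measures is the row space of $P^{v,D}$. We put $\cL_v=\cL_v^{V\setminus v}$ and write $\mu_A$ for the marginal of $\mu$ on $A$. Marginalization maps $\cL_v^D$ onto $\cL_v^A$ for $A\subseteq D$.

\begin{defn}
The node $v$ \emph{decouples} a partition $\{D_1,\ldots,D_k\}$ of $D$ if $\cL_v^D$ is spanned by signed measures $\mu$ of total mass one such that $\mu=\mu_{D_1}\otimes\cdots\otimes\mu_{D_k}$.
\end{defn}

This property is preserved by merging blocks and by restricting the partition to a subset of $D$.

\begin{lem}\label{lem:invariant}
Whether $v$ decouples a given partition of $D$ is determined by the distribution of $(X_v^e,X_D^e)$. The answer is the same for $X$ and for any lift of $X$.
\end{lem}

\begin{proof}
By (I), every function on $\cX_u$ has the form $x\mapsto\int g\,dK^u(x,\cdot)$ with $g$ bounded and measurable. This has two consequences. First, the map $\mu\mapsto\mu K^D$, where $K^D=\bigotimes_{u\in D}K^u$, is injective. Second, the signed measures
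$$
C\;\longmapsto\;\E\big[g(X_v^e)\one\{X_D^e\in C\}\big]
$$
form exactly the space $\cL_v^DK^D$, which is therefore observable.

The map $\mu\mapsto\mu K^D$ preserves total mass and commutes with marginals and products. Being injective, it shows that $\mu$ is the product of its block marginals if and only if $\mu K^D$ is. So decoupling can be read from $\cL_v^DK^D$. Positivity of the channels was not used, and so the argument applies to lifts as well.
\end{proof}

\subsection{Absorbed edges}

For the rest of this section we root $T^*$ at $v$ and consider edges $t\to w$ with $t\neq v$. The random row
$$
\xi_{tw}\;:=\;M^{tw}(X_t,\cdot)
$$
is the part of $X_t$ on which $X_w$ depends, that is, the minimal sufficient statistic. We also view it as a function on $\cX_t$. For $t\in D$, a space of signed measures on $\cX_D$ is \emph{$tw$-stable} if it is closed under multiplication by $\one\{\xi_{tw}=a\}$ for every $a$.

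\begin{defn}
The node $v$ \emph{absorbs} the edge $tw$ if $\cL_v$ is $tw$-stable. We denote by $\pi_v$ the partition of $V\setminus v$ into the components that remain after deleting from $T^*$ the node $v$ and all edges absorbed by $v$.
\end{defn}

If $D\supseteq N(v)$, every $\mu\in\cL_v$ equals $\mu_D$ times the conditional distribution of the remaining variables given $X_D$. Hence
\begin{equation}\label{eq:local}
v\text{ absorbs }tw\quad\Longleftrightarrow\quad \cL_v^{N(v)\cup\{t\}}\text{ is $tw$-stable}.
\end{equation}

\begin{lem}\label{lem:key}
Let $D\subseteq V\setminus v$ contain $t$, but neither $w$ nor a descendant of $w$. If $v$ decouples a partition of $D\cup\{w\}$ with $t$ and $w$ in different blocks, then $\cL_v^D$ is $tw$-stable.
\end{lem}

\begin{proof}
By the Markov property, every $\mu\in\cL_v^{D\cup\{w\}}$ satisfies
$$
\mu(x_D,x_w)\;=\;\mu_D(x_D)M^{tw}(x_t,x_w).
$$
Let $\mu$ be one of the spanning products of mass one, and let $A$ be the block containing $t$. Computing the marginal on $A\cup\{w\}$ in two ways gives
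$$
\mu_A(x_A)M^{tw}(x_t,x_w)\;=\;\mu_A(x_A)\mu_w(x_w).
$$
Thus $M^{tw}(x_t,\cdot)=\mu_w$ whenever $\mu_A(x_A)\ne0$. So $\mu_D=\mu_A\otimes\mu_{D\setminus A}$ is supported on one level set of $\xi_{tw}$, and $\one\{\xi_{tw}=a\}\mu_D$ is either $\mu_D$ or zero. These measures $\mu_D$ span $\cL_v^D$.
\end{proof}

\begin{prop}\label{prop:finest}
The blocks of $\pi_v$ are mutually independent given $X_v$ and the statistics $\xi_{tw}$ of all edges absorbed by $v$. The node $v$ decouples a partition of $V\setminus v$ if and only if $\pi_v$ refines it. In particular, $\pi_v$ is determined by the distribution of $X^e$.
\end{prop}

\begin{proof}
Condition on an event of positive probability that fixes $X_v$ and the value $a_{tw}$ of $\xi_{tw}$ for each absorbed edge. In (\ref{eq:factor}) with $\rho=v$, the factor of such an edge becomes
$$
\one\{\xi_{tw}(x_t)=a_{tw}\}\cdot a_{tw}(x_w).
$$
The conditional distribution is therefore a product of functions that each involve one block of $\pi_v$. This proves the first statement.

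These conditional distributions lie in $\cL_v$ by stability. They span it, because the conditional distributions given $X_v$ alone are their mixtures. So $v$ decouples $\pi_v$ and every coarser partition. Conversely, suppose $v$ decouples a partition of $V\setminus v$. By Lemma~\ref{lem:key} with $D=N(v)\cup\{t\}$ and by (\ref{eq:local}), every edge between different blocks is absorbed, so $\pi_v$ refines this partition. The last statement now follows from Lemma~\ref{lem:invariant}.
\end{proof}

\subsection{Enlarging the hidden variables}

The next lemma explains the word ``absorb''.

\begin{lem}\label{lem:enlarge}
Suppose that $v$ absorbs $t\to w$.
\begin{enumerate}[\rm(i)]
\item If $s\ne v$ lies on the path from $v$ to $t$, then $\xi_{tw}$ is almost surely a function of $X_s$. If also $s\neq t$, then $s$ absorbs $tw$.
\item Replacing $X_v$ by $(X_v,\xi_{tw})$ gives a lift of $X$ that is Markov to $T^*$.
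\end{enumerate}
\end{lem}

\begin{proof}
Write $\xi=\xi_{tw}$ and let $P_x$, $x\in\cX_v$, be the rows of $P^{v,V\setminus v}$.

(i) By stability, $\one\{\xi=a\}\sum_xP_x=\sum_xg(x)P_x$ for some $g$. This says that $\one\{\xi=a\}=\E[g(X_v)\mid X_{V\setminus v}]$. Taking conditional expectations given $(X_s,X_t)$, we get
$$
\one\{\xi=a\}\;=\;\E[g(X_v)\mid X_s,X_t]\;=\;\E[g(X_v)\mid X_s].
$$
So $\xi$ is a function of $X_s$. For $s\ne t$, each conditional distribution given $X_s$ is then supported on one level set of $\xi$, and $\cL_s$ is $tw$-stable.

(ii) In the table of the new variable against $X_{V\setminus v}$, the row of the state $(x,a)$ is $\one\{\xi=a\}P_x$. By stability it equals $\sum_y\Lambda(y,(x,a))P_y$ for some real coefficients. For fixed $x$ these rows sum to $P_x$. Adjusting the coefficients for one value of $a$, we may therefore assume that
$$
\sum_a\Lambda(y,(x,a))\;=\;\one\{y=x\}.
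$$
Then the rows of $\Lambda$ are linearly independent and each sums to one. With identity matrices at the other nodes, this gives a lift.

It remains to check independence of the branches at each node $u$. For $u=v$, we condition additionally on a function of one branch, which preserves independence. If $u\neq v$ is on the path from $v$ to $t$, then $\xi$ is constant given $X_u$, by (i). For any other $u$, the nodes $v$ and $t$ lie in the same branch at $u$, so no branch gains information.
\end{proof}

\begin{prop}\label{prop:completion}
There is a lift $\widehat X$ of $X$ such that, for every $v$, the variables of $\widehat X$ in different blocks of $\pi_v$ are mutually independent given $\widehat X_v$.
\end{prop}

\begin{proof}
Consider the lifts of $X$ that are Markov to $T^*$ and whose coordinates are functions of $X$. The vector $X$ is one of them, and each coordinate has at most $\prod_ur_u$ states. Choose $\widehat X$ among them with the largest total number of states.

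Apply Lemma~\ref{lem:enlarge}(ii) to $\widehat X$. By maximality, whenever $v$ absorbs $tw$ for $\widehat X$, the corresponding statistic $\widehat\xi_{tw}$ is already a function of $\widehat X_v$. By Proposition~\ref{prop:finest}, the blocks of the partition $\widehat\pi_v$ of $\widehat X$ are then independent given $\widehat X_v$. Finally $\widehat\pi_v=\pi_v$, because both are the finest partition decoupled by $v$, and lifts do not change decoupling.
\end{proof}

\subsection{A rank criterion}

\begin{prop}\label{prop:rank}
Let $v-t-w$ be a path in $T^*$. Then
\begin{equation}\label{eq:rank}
\rank P^{\{v,w\},N(v)}\;\ge\;\rank P^{v,N(v)},
\end{equation}
with equality if and only if $v$ absorbs $tw$. In that case
\begin{equation}\label{eq:count}
r_v\;\ge\;\rank P^{v,N(v)}\;\ge\;\sum_a\dim\spn\{\beta_x:\ \P(\xi_{tw}=a\mid X_v=x)>0\},
\end{equation}
where $\beta_x$ is the distribution of $X_{N(v)\setminus t}$ given $X_v=x$, and $\beta_x=1$ if $v$ is a leaf.
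\end{prop}

\begin{proof}
Put $\cL=\cL_v^{N(v)}$. Row $(x,y)$ of $P^{\{v,w\},N(v)}$ is row $x$ of $P^{v,N(v)}$ multiplied by the function $x_t\mapsto M^{tw}(x_t,y)$. Summing over $y$ shows that the first row space contains $\cL$. Equality holds exactly when $\cL$ is closed under multiplication by the columns of $M^{tw}$. These columns generate the algebra of all functions of $\xi_{tw}$, so the first claim follows from (\ref{eq:local}).

If $\cL$ is $tw$-stable, then $\cL=\bigoplus_a\one\{\xi_{tw}=a\}\cL$. The space $\cL$ is spanned by the measures $M^{vt}(x,\cdot)\otimes\beta_x$. Summing out $x_t$ thus maps the summand indexed by $a$ onto the span of the vectors $\P(\xi_{tw}=a\mid X_v=x)\beta_x$. This gives (\ref{eq:count}).
\end{proof}

By Lemma~\ref{lem:enlarge}(i), if $v$ absorbs $t\to w$ and is not adjacent to $t$, then the parent of $t$ is an inner node that also absorbs $tw$. Hence \emph{condition \textup{(R)} holds if and only if no inner node absorbs any edge}.

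\section{Identifying $T^*$ from corrupted data}\label{sec:identify}

\subsection{The compatible trees}

We can now describe the ambiguity caused by noise, with no assumption on the tree distribution.

\begin{thm}\label{th:compatible}
Let $X$ be Markov to $T^*$. For a tree $S$ on $V$ the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $S$ is compatible with $X$.
\item Every block of every $\pi_v$ induces a connected subgraph of $S$.
\item Every edge $tw$ of $T^*$ is absorbed by all nodes other than $t,w$ on the path from $t$ to $w$ in $S$.
\item The vector $\widehat X$ of Proposition~\ref{prop:completion} is Markov to $S$.
\end{enumerate}
In particular, the set of compatible trees is determined by the distribution of $X^e$, whatever the channels. Moreover, there is one choice of channels for $X$ under which all compatible trees explain the data.
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). Let $X'$ be Markov to $S$ and give the same noisy distribution. By Proposition~\ref{prop:finest}, the pairs $(X,T^*)$ and $(X',S)$ define the same partitions $\pi_v$. Their blocks are thus components of subgraphs of $S$.

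(b)$\Rightarrow$(c). If $v\notin\{t,w\}$ does not absorb $tw$, then $t$ and $w$ lie in one block of $\pi_v$. This block is connected in $S$ and does not contain $v$. So the path from $t$ to $w$ in $S$ avoids $v$.

(c)$\Rightarrow$(d). Fix $v$. Every edge of $T^*-v$ not absorbed by $v$ has both ends in one branch of $S$ at $v$. So these branches are unions of blocks of $\pi_v$, and they are independent given $\widehat X_v$.

(d)$\Rightarrow$(a). Apply Lemma~\ref{lem:lift} to $\widehat X$.

The two final claims follow from (b) and from the fact that $\widehat X$ does not depend on $S$.
\end{proof}

\begin{rem}\label{rem:scope}
A tree violating (b) is excluded under every choice of channels. The converse uses strong noise and treats the numbers of hidden states as unknown. For particular channels, or with prior knowledge about the channels or the numbers of states, some compatible trees may be excluded as well; see \cite[Theorem 4.8]{CGZ} and \cite{KBSC}.
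\end{rem}

\subsection{Recovering the class of $T^*$}

Deleting an edge between two inner nodes divides $V$ into two sets of size at least two. We call this division an \emph{inner split}. A tree with $k$ inner nodes has $k-1$ inner splits.

In \cite{CGZ}, the class $[T^*]$ is defined by attaching a labelled leaf to every node and suppressing nodes of degree two. The nontrivial splits of the resulting phylogenetic tree are the inner splits of $T^*$. A phylogenetic tree is determined by its splits \cite[Theorem 3.1.4]{SS}. Hence $S\in[T^*]$ if and only if $S$ and $T^*$ have the same inner splits.

\begin{thm}\label{th:main}
Let $X$ be Markov to $T^*$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item Condition \textup{(R)} holds.
\item Every compatible tree has all the inner splits of $T^*$.
\item Every compatible tree with no more inner nodes than $T^*$ lies in $[T^*]$.
\end{enumerate}
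Under \textup{(R)}, the class $[T^*]$ can thus be recovered from the distribution of $X^e$: it is the class of any compatible tree with the fewest inner nodes.
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). For inner $v$, the blocks of $\pi_v$ are the branches of $T^*$ at $v$. So the two sides of the inner split of an edge $uv$ are blocks of $\pi_u$ and $\pi_v$. By Theorem~\ref{th:compatible}, both are connected in a compatible tree $S$. Exactly one edge of $S$ then joins them, and it induces the same split.

(b)$\Rightarrow$(c). Such a tree has all the inner splits of $T^*$ and, by counting, no others.

(c)$\Rightarrow$(a). If (R) fails, there is a path $v-t-w$ such that $v$ is inner and absorbs $tw$. Let $S$ be obtained from $T^*$ by replacing the edge $tw$ with $vw$. It is compatible by Theorem~\ref{th:compatible}(c). Only the degree of $v$ has increased, so $S$ has no new inner nodes. The inner split of $vt$ in $T^*$ is crossed by the two edges $vt$ and $vw$ of $S$. Hence $S\notin[T^*]$.

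The last statement follows from (c), because $T^*$ is compatible and the set of compatible trees is determined by the distribution of $X^e$.
\end{proof}

In particular, two models that satisfy (R) and have the same noisy distribution have equivalent trees, even if their hidden state spaces differ.

Let $k_{tw}$ be the number of distinct rows of $M^{tw}$. Note that $k_{tw}\ge2$ exactly when $X_t$ and $X_w$ are dependent. Part (i) below recovers \cite[Theorem 4.2]{CGZ}.

\begin{cor}\label{cor:sufficient}
Condition \textup{(R)} holds in each of the following cases.
\begin{enumerate}[\rm(i)]
\item For every edge $uv$, the matrix $M^{uv}$ is square, invertible and not a permutation matrix.
\item The distribution $p$ is strictly positive, adjacent variables are dependent, and $k_{tw}>r_v/2$ for every path $v-t-w$ with $v$ inner.
\item The distribution $p$ is strictly positive, adjacent variables are dependent, and $r_v\le3$ for every inner node $v$.
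\end{enumerate}
\end{cor}

\begin{proof}
Let $v-t-w$ be a path with $v$ inner. We show that the sum in (\ref{eq:count}) exceeds $r_v$. In case (i) the $\beta_x$ are linearly independent and $\xi_{tw}$ determines $X_t$. The sum is then the number of nonzero entries of $M^{vt}$. This exceeds $r_v$, since $M^{vt}$ is invertible and not a permutation matrix. In case (ii) there are $k_{tw}$ nonzero terms. Each is the dimension of the span of all the $\beta_x$, which is at least two. Case (iii) is a special case of (ii).
\end{proof}

The number three in (iii) cannot be increased, even if all competing models are required to be positive and to have the same state spaces.

\begin{ex}\label{ex:four}
Let $A,B,C_1,C_4$ be independent fair bits, and let $Q$ be the binary channel that flips its input with probability $1/4$. Obtain $A',A''$ from $A$, and $B',B''$ from $B$, by independent uses of $Q$. Put
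$$
X_1=(A'',C_1),\quad X_2=(A,B'),\quad X_3=(A',B),\quad X_4=(C_4,B'').
$$
This distribution is strictly positive and Markov to the chain $1-2-3-4$, and adjacent variables are dependent. Use the channel $Q^2\otimes Q$ at node $2$, the channel $Q\otimes Q^2$ at node $3$, and $Q\otimes Q$ at nodes $1$ and $4$.

Given $(A,B)$ the four observations are independent, and both $X_2^e$ and $X_3^e$ are obtained from $(A,B)$ through $Q^2\otimes Q^2$. So the noisy distribution is unchanged when $2$ and $3$ are exchanged. It therefore also arises from a positive four-state model on the chain $1-3-2-4$, which has a different inner split.
\end{ex}

\subsection{Recovering $T^*$ itself}

In \cite{CGZ,KBSC}, leaf exchanges are ruled out by further assumptions on the noise. With singular matrices they can be ruled out by the tree distribution alone.

\begin{thm}\label{th:exact}
The tree $T^*$ is the only tree compatible with $X$ if and only if the inequality \textup{(\ref{eq:rank})} is strict for every path $v-t-w$ in $T^*$.

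This is the case if $p$ is strictly positive, all variables have $r$ states, the matrices $M^{uv}$ and $M^{vu}$ have distinct rows for every edge $uv$, and they are singular when $u$ or $v$ is a leaf.
\end{thm}

\begin{proof}
If all the inequalities are strict, then no edge is absorbed by any node, by Proposition~\ref{prop:rank} and Lemma~\ref{lem:enlarge}(i). By Theorem~\ref{th:compatible}(c), a compatible tree then contains every edge of $T^*$. If equality holds for $v-t-w$, replacing $tw$ with $vw$ gives a second compatible tree.

For the last claim, inner nodes $v$ are covered by Corollary~\ref{cor:sufficient}(ii). For a leaf $v$, equality in (\ref{eq:rank}) would give $\rank M^{vt}\ge k_{tw}=r$ by (\ref{eq:count}), a contradiction.
\end{proof}

\section{Learning $T^*$}\label{sec:learn}

\subsection{A spanning tree rule}

For distinct $i,j\in V$, let $\omega_{ij}$ be the number of nodes $v$ such that $i$ and $j$ lie in one block of $\pi_v$. These weights are determined by the noisy distribution and do not depend on the channels. They take the place of mutual information in the Chow--Liu algorithm.

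\begin{prop}\label{prop:mst}
The trees compatible with $X$ are exactly the maximum weight spanning trees for the weights $\omega_{ij}$.
\end{prop}

\begin{proof}
We use the counting argument familiar from junction trees, which are also characterized as maximum weight spanning trees \cite{JJ}. Let $e_S(B)$ be the number of edges of $S$ inside $B$. The weight of $S$ is
$$
\sum_{v\in V}\sum_{B\in\pi_v}e_S(B)\;\le\;\sum_{v\in V}\sum_{B\in\pi_v}(|B|-1).
$$
Equality holds exactly when every block is connected in $S$, and it holds for $T^*$. Now apply Theorem~\ref{th:compatible}(b).
\end{proof}

\subsection{Learning from small marginals}

The definition of $\pi_v$ involves all the variables. If the numbers of states are bounded, marginals of bounded size suffice, whatever the degrees in $T^*$.

\begin{prop}\label{prop:marginals}
Suppose $r_v\le r$. Join distinct $i,j\in V\setminus v$ if there is a set $D\subseteq V\setminus v$ containing them, with $|D|\le r+2$, such that $v$ decouples no partition of $D$ with $i$ and $j$ in different blocks. The components of this graph are the blocks of $\pi_v$.

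Thus, among models with at most $r$ states per hidden variable, the marginals of $X^e$ on at most $r+3$ nodes determine the compatible trees.
\end{prop}

\begin{proof}
Nodes in different blocks of $\pi_v$ are not joined, because $v$ decouples every restriction of $\pi_v$. Root $T^*$ at $v$ and let $t\to w$, with $t\ne v$, be an edge whose ends are not joined. It remains to show that $v$ absorbs it.

Let $B$ be the branch at $v$ containing $t$, and let $s$ be the neighbour of $v$ in $B$. For $J\subseteq N(v)\setminus s$, let $R_J\subseteq\R^{\cX_v}$ be the space of functions $\E[f(X_J)\mid X_v]$. By conditional independence, for $j\notin J$ the space $R_{J\cup\{j\}}$ is spanned by the products of elements of $R_J$ and $R_{\{j\}}$. Start from $J=\emptyset$, for which $\dim R_J=1$, and add nodes one at a time while some addition increases the dimension. We end with $|J|\le r-1$, and $R_J$ is closed under multiplication by $R_{\{j\}}$ for every remaining $j$. Hence $R_J=R_{N(v)\setminus s}$.

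Put $D_0=J\cup\{s,t\}$. Since $|D_0\cup\{w\}|\le r+2$ and $t,w$ are not joined, Lemma~\ref{lem:key} shows that $\cL_v^{D_0}$ is $tw$-stable. That is, for each $a$ and each function $g$ there is a function $g'$ with
\begin{equation}\label{eq:stable}
\E\big[g(X_v)\one\{\xi_{tw}=a\}f\big]\;=\;\E\big[g'(X_v)f\big]
\end{equation}
for all functions $f$ of $X_{D_0}$.

Now let $f=f_1f_2$, where $f_1$ depends on $X_B$ and $f_2$ on the other branches at $v$. We have $\E[f_2\mid X_v]\in R_{N(v)\setminus s}=R_J$. Replace $f_2$ by a function of $X_J$ with the same conditional expectation given $X_v$, and $f_1$ by $\E[f_1\mid X_s,X_t]$. By the Markov property, neither side of (\ref{eq:stable}) changes. So (\ref{eq:stable}) holds for all such products, and hence for all functions of $X_{V\setminus v}$. This says that $\cL_v$ is $tw$-stable.
\end{proof}

In the invertible case pairwise marginals suffice \cite{CGZ}. Under (R) the size of the marginals has to grow linearly with $r$. In particular, no method based on pairwise distances can prove Theorem~\ref{th:main}.

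\begin{ex}\label{ex:order}
Fix $m\ge2$. Let $T^*$ consist of a path $v-t-w$ and leaves $z_1,\ldots,z_m$ attached to $v$. Let $X_v$ be uniform on $2m$ distinct numbers in $(0,1)$. The other variables are binary, with
$$
\P(X_{z_j}=1\mid X_v=\theta)=\theta,\qquad \P(X_t=1\mid X_v=\theta)=\theta^m,
$$
and with $M^{tw}$ positive and invertible. The sum in (\ref{eq:count}) is $2(m+1)>r_v$ for the path $v-t-w$, and $4m>r_t$ for the paths $t-v-z_j$. So (R) holds. Let $X'$ be obtained by replacing $X_v$ with $(X_v,X_t)$. It is Markov to the star with centre $v$, for which (R) is vacuous.

Now delete one leaf $z_j$. As functions of $\theta$, the columns of $P^{v,N(v)}$ then span the polynomials of degree less than $2m$, so this matrix has rank $2m$. Its rows are symmetric in the remaining $m-1$ leaves, and the space of all such symmetric signed measures has dimension $2m$. The row space is therefore this whole space, which is $tw$-stable.

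By Lemma~\ref{lem:enlarge}(ii), $X'$ is a lift of $X$ once $z_j$ is deleted. By symmetry the same matrix $\Lambda^v$ works for every $j$. With the channels of Lemma~\ref{lem:lift}, the two noisy distributions agree on every set of nodes that omits some $z_j$, and also on every set that omits $v$. Thus two models satisfying (R), with at most $4m$ states per variable and inequivalent trees, share all marginals on $m$ nodes.
\end{ex}

\subsection{Learning from samples}

We finish with a finite sample version of Corollary~\ref{cor:sufficient}(ii). The dependence on $d$ is logarithmic, as in \cite{KBSC}, but the determinants on the edges of $T^*$ may vanish. The constant comes from a compactness argument and is not explicit.

\begin{thm}\label{th:samples}
Fix $r\ge2$ and $\eta>0$. Suppose that $d\ge4$, all $X_v$ and $X_v^e$ have $r$ states, and $|\det K^v|\ge\eta$ for all $v$. Suppose also that every edge $uv$ satisfies, in both directions,
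\begin{itemize}
\item[\rm(E)] all entries of $P^{u,v}$ are at least $\eta$, and $M^{uv}$ has more than $r/2$ rows at pairwise $\ell_1$ distance at least $\eta$.
\end{itemize}
There are a constant $C=C(r,\eta)$ and an algorithm that, for any $\delta\in(0,1)$, finds $[T^*]$ with probability at least $1-\delta$ from $n\ge C\log(d/\delta)$ independent copies of $X^e$. It uses $O_{r,\eta}(nd^4)$ operations.
\end{thm}

\begin{proof}
We first define two compact sets of distributions of four $r$-state variables, indexed by $0,1,2,3$. Let $\cN$ consist of the distributions
$$
\sum_{h=1}^r q_h\,K(h,\cdot)\otimes\alpha_h\otimes\alpha'_h.
$$
Here $q$ is a probability vector, $K$ is a stochastic matrix with $|\det K|\ge\eta$ that generates coordinate $0$, and $\alpha_h,\alpha'_h$ are distributions on the two blocks of a partition, which is either $13|2$ for all $h$ or $1|23$ for all $h$. If $i$ and $j$ lie in different branches at $v$, then $(X_v^e,X_i^e,X_j^e,X_z^e)$ has its distribution in $\cN$ for every fourth node $z$.

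Let $\cA$ consist of the distributions of $(X_v^e,X_t^e,X_w^e,X_z^e)$ that arise, through channels with absolute determinant at least $\eta$, from either
\begin{enumerate}
\item a chain $z-v-t-w$ whose edges satisfy (E), or
\item a chain $v-z-t-w$ in which $zt$ and $tw$ satisfy (E) and $M^{zv}$ is arbitrary.
\end{enumerate}
Both sets are continuous images of compact parameter sets.

We claim that they are disjoint. For a distribution in $\cN$, the observable space in the proof of Lemma~\ref{lem:invariant} is spanned by the products $\alpha_h\otimes\alpha'_h$ with $q_h>0$. If the distribution were also in $\cA$, then $v$ would absorb $tw$ in the chain, by Proposition~\ref{prop:finest}. In case (1) this contradicts Corollary~\ref{cor:sufficient}(ii). In case (2), Lemma~\ref{lem:enlarge}(i) would make the nonconstant statistic $\xi_{tw}$ a function of $X_z$, which is impossible because $P^{z,t}$ is positive.

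Choose $\gamma=\gamma(r,\eta)>0$ so that $\cN$ and $\cA$ are at distance at least $5\gamma$ in the maximum norm, and fix a finite $\gamma$-net $\cN_0\subseteq\cN$. By Hoeffding's inequality, all empirical marginals on four nodes are within $\gamma$ of the true ones, except with probability at most $2r^4d^4e^{-2n\gamma^2}$. This is at most $\delta$ if $C$ is large enough. Assume from now on that all these marginals are accurate.

For each $v$, form a graph $G_v$ on $V\setminus v$. Join $i$ and $j$ if, for some $z$ and some ordering of the pair, the empirical distribution of $(X_v^e,X_i^e,X_j^e,X_z^e)$ is farther than $3\gamma$ from $\cN_0$. Nodes in different branches at $v$ are never joined. Root $T^*$ at $v$ and take an edge $t\to w$ with $t\ne v$. If $t\notin N(v)$, its ends are joined by case (2), with $z$ the parent of $t$. If $t\in N(v)$ and $v$ is inner, they are joined by case (1).

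Let $\Pi_v$ be the partition of $V$ into $\{v\}$ and the components of $G_v$. For inner $v$, its blocks are $\{v\}$ and the branches at $v$. If $\ell$ is a leaf with neighbour $u$, then $G_\ell$ contains all edges of $T^*-u$, so $\Pi_u$ refines $\Pi_\ell$. If $u\ne v$ are both inner, then $\Pi_u$ does not refine $\Pi_v$, because $\{v\}$ is not a block of $\Pi_u$.

It follows that the members of $\{\Pi_v:v\in V\}$ with no proper refinement in this family are exactly the partitions of the inner nodes. Their blocks of size at least two are the sides of the inner splits of $T^*$, and these determine $[T^*]$. The running time is dominated by computing the empirical marginals.
\end{proof}

\end{document}
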